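# Sample Complexity of Finding All Pairs of Total and Direct Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An essential graph and a Gaussian distribution determine a finite set of possible pairs of total and direct effects of a treatment on a response. This set can be listed by local operations on the graph. We ask how much data is needed to estimate it. For every essential graph, treatment and response, we determine the large-sample minimax error in Hausdorff distance up to universal constants. With $N$ observations it is of order $\sqrt{(1+\omega+\log(1+b))/N}$. Here $\omega$ is the size of the largest relevant undirected clique, and $b$ measures how the paths from the treatment's neighbors to the response branch. The lower bound, capped at a constant, holds at every sample size. The number of possible pairs does not determine the rate: some graphs have arbitrarily many pairs, yet the whole set can be estimated at the rate of a single effect. On these graphs separate least squares regressions lose an unbounded factor, while maximum likelihood attains the optimal rate on every graph. Local variables suffice for this rate when the treatment and the response share a chain component. Otherwise, using only local variables can cost an unbounded factor.

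**Keywords:** causal networks, essential graphs, total effects, direct effects, minimax estimation

## 1. Introduction

Observational data usually determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Equivalent DAGs may disagree about the total effect of a treatment on a response, and about how much of it is direct. Maathuis et al. (2009) therefore proposed reporting all possible total effects. Liu et al. (2020a) showed how to list all possible pairs of total and direct effects from the chain components of the treatment and the response. They estimated each pair by two least squares regressions, and in simulations they measured the distance between the estimated set and the true set.

Each regression has an error of order $N^{-1/2}$, but there may be exponentially many regressions. Their errors can spread the estimates widely even when all the true pairs almost coincide. It is then unclear whether the spread is a defect of the method or a limit of the data. It is also unclear whether variables outside the two chain components could reduce it.

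Earlier work gives upper bounds or concerns one effect at a time. Maathuis et al. (2009) and Nandy et al. (2017) proved consistency for sets of total effects in sparse graphs. Chakrabortty et al. (2018) obtained bounds that hold uniformly over many regressions and applied them to mediation. Liu et al. (2020b) and Guo and Perković (2021) reduced redundancy among the estimated effects. Witte et al. (2020), Henckel et al. (2022) and Guo and Perković (2022) minimized the asymptotic variance of individual effects. Berk et al. (2013) showed that simultaneous least squares intervals over all subsets of $d$ covariates may need widening by a factor of order $\sqrt d$. The uncertainty from learning the graph is a separate difficulty (Robins et al., 2003; Zhao, 2026). We know of no minimax lower bound for the set of possible effects of a given essential graph.

In this paper, we find the minimax rate for each essential graph. We treat the graph as known, so our lower bounds also apply to methods that must learn it. A relevant clique increases the required sample size in proportion to its size, branching increases it logarithmically, and long unbranched paths cost only a constant factor.

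Section 2 defines the estimation problem. Section 3 states the results, Section 4 applies them to five families of graphs, and Section 5 discusses their limits. The proofs are in the appendices.

## 2. Notation and Definitions

Let $G^*$ be an essential graph with vertex set $V$. We identify vertices with random variables and call the DAGs represented by $G^*$ its *members*. We write $pa(v)$ and $ne(v)$ for the parents and the undirected neighbors of $v$ in $G^*$, and $pa_D(v)$ for its parents in a member $D$. The subgraph induced by $A$ is $G^*[A]$. A clique need not be maximal and may be empty. A path is *possibly directed* if each edge is undirected or points forward. A single vertex counts as a path.

Let $X$ be the treatment, $Y$ the response, $\tau$ the chain component of $X$, and $P=pa(X)$. We assume that there is a possibly directed path from $X$ to $Y$, since otherwise both effects are known to be zero.

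Let $\mathcal M$ be the set of positive definite covariance matrices of centered Gaussian distributions that are Markov to $G^*$. We observe $N$ independent vectors from $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal M$. Let $\beta_A$ be the coefficient of $X$ in the population regression of $Y$ on $X$ and $A$.

**Definition 1 (Effect set)** *For a member $D$, let $TE_D=\beta_{pa_D(X)}$ if $Y\notin pa_D(X)$, and $DE_D=\beta_{pa_D(Y)\setminus\{X\}}$ if $X\in pa_D(Y)$. In the remaining cases the respective effect is zero. The effect set is*
$$\Theta(\Sigma)=\{(TE_D,DE_D): D\text{ is a member}\}.$$

We call the sets $A$ that occur in this definition the *adjustment sets* of the total and the direct effect. To remove the units of measurement, put
$$a_T^2=\max_A\frac{\operatorname{Var}(Y)}{\operatorname{Var}(X\mid A)},$$
where $A$ ranges over the adjustment sets of the total effect. Define $a_D$ in the same way for the direct effect, with $a_D=1$ if $X$ and $Y$ are nonadjacent. Any one regression then has asymptotic standard error at most $a_T/\sqrt N$ or $a_D/\sqrt N$.

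**Definition 2 (Minimax risk)** *Let $d_\Sigma$ be the Hausdorff distance for the norm $\|(x,y)\|_\Sigma=\max\{|x|/a_T,|y|/a_D\}$. For an estimator $\widehat\Theta$ whose values are nonempty compact subsets of $\mathbb R^2$, let*
$$R_N(\widehat\Theta)=\sup_{\Sigma\in\mathcal M}\mathbb E_\Sigma\min\{1,d_\Sigma(\widehat\Theta,\Theta(\Sigma))\},\qquad R_N^*=\inf_{\widehat\Theta}R_N(\widehat\Theta).$$

For a fixed estimator the expectation is continuous in $\Sigma$, because the loss is bounded and continuous and the sampling law is continuous in total variation. Faithful distributions are dense in $\mathcal M$ (Spirtes et al., 2000). Hence restricting the supremum to faithful distributions does not change it.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants, which do not depend on the graph.

## 3. Estimating All Pairs of Total and Direct Effects

We first define the graph quantities that govern the risk. Section 3.1 treats least squares, Section 3.2 gives the optimal rate, and Section 3.3 considers the use of local variables.

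Let $U$ be the set of vertices in $ne(X)$ that have a possibly directed path to $Y$ avoiding $X$. It is a union of connected components of $G^*[ne(X)]$, and it contains $Y$ if $X-Y$. If $X$ and $Y$ are adjacent, let $U'$ be the set of vertices in $ne(Y)\setminus\{X\}$ that are adjacent to $X$. Otherwise let $U'=\emptyset$. Put $m=|U\cup U'|$, and let $\omega$ be the largest size of a clique in $G^*[U]$ or in $G^*[U']$.

**Definition 3 (Branching number)** *The branching number is $b=\max\{b_1,b_2,b_3\}$, where*

1. *$b_1$ is the largest number of leaves of a tree that is a subgraph of $G^*[U]$, and is zero if $G^*[U]$ has no edge;*
2. *$b_2$ is the largest number of vertex-disjoint possibly directed paths that avoid $X$ and lead from $U$ to $pa(v)$, maximized over vertices $v$ with a possibly directed path to $Y$;*
3. *$b_3=|U'|$.*

Clearly $b\le m$. We write
$$\kappa=1+\omega+\log(1+b),\qquad \bar\kappa=1+\omega+\log(1+m).$$

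### 3.1. The Least Squares Approach

Algorithm 1 is the estimator of Liu et al. (2020a), except that neighbors of $X$ outside $U$ are dropped. Dropping them does not change the population effects (Appendix A).

> **Algorithm 1** Estimation by separate regressions
>
> **Input:** $G^*$, $X$, $Y$ and the data.
> **Output:** An estimate $\widehat\Theta_{LS}$.
>
> 1. List the pairs $(pa_D(X),pa_D(Y))$ by the method of Liu et al. (2020a).
> 2. Delete $ne(X)\setminus U$ from each $pa_D(X)$.
> 3. Estimate each coefficient in Definition 1 by least squares, using zero if the regression is singular.
> 4. **return** the resulting pairs.

**Proposition 4** *If $N\ge4\max\{|pa(X)|,|pa(Y)|\}$, then $R_N(\widehat\Theta_{LS})\lesssim\sqrt{\bar\kappa/N}$. Conversely, for every graph,*
$$\liminf_{N\to\infty}\sqrt N\,R_N(\widehat\Theta_{LS})\gtrsim\sqrt{\bar\kappa}.$$

### 3.2. The Likelihood Approach and the Optimal Rate

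Separate regressions make little use of the conditional independences in $G^*$. Algorithm 2 imposes them first. It is the usual maximum likelihood estimator, so its output does not depend on the member chosen in Step 1.

> **Algorithm 2** Estimation from a fitted model
>
> **Input:** $G^*$, $X$, $Y$ and $N\ge|V|$ observations.
> **Output:** An estimate $\widehat\Theta_{ML}$.
>
> 1. Choose a member and regress each vertex on its parents.
> 2. Compute the covariance matrix $\widehat\Sigma$ implied by the fitted coefficients and mean squared residuals.
> 3. List the pairs of parent sets as in Algorithm 1.
> 4. **return** $\Theta(\widehat\Sigma)$.

The following theorem is our main result.

**Theorem 5** *There are universal constants $c_1,c_2>0$ such that the following hold for all $G^*$, $X$ and $Y$ as in Section 2.*

1. *For every $N\ge1$, we have $R_N^*\ge c_1\min\{1,\sqrt{\kappa/N}\}$.*
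2. *There is an $N_0$, depending only on $|V|$, such that $R_N(\widehat\Theta_{ML})\le c_2\sqrt{\kappa/N}$ for all $N\ge N_0$.*

*In particular, $R_N^*\asymp\sqrt{\kappa/N}$ for all sufficiently large $N$.*

Thus least squares attains the optimal large-sample rate on a family of graphs if and only if $\log(1+m)/\kappa$ is bounded on that family. For such families, Proposition 4 and part 1 determine the rate as soon as $N\ge4\max\{|pa(X)|,|pa(Y)|\}$.

For the lower bound, we hide an effect that appears under some adjustment set, where the data do not reveal which one. For the upper bound, we show that the errors along an unbranched path are controlled by a few martingales. Errors arising further downstream are controlled by the size of a vertex cut.

The lower bound also limits confidence regions for the single true pair, even where all possible pairs nearly agree.

**Corollary 6** *Fix $N$. Suppose that a confidence region contains $(TE_D,DE_D)$ with probability at least $0.9$ for every member $D$ and every faithful $\Sigma$. For every $\delta>0$, there is a faithful $\Sigma$ with $d_\Sigma(\Theta(\Sigma),\{(0,0)\})\le\delta$ under which the region has $\|\cdot\|_\Sigma$-diameter $\gtrsim\min\{1,\sqrt{\kappa/N}\}$ with probability at least $1/2$.*

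**Remark 7** *The proof of the lower bound uses only the largest absolute value of one coordinate of $\widehat\Theta$. Reporting just the ranges of the two effects is therefore as hard, up to constants, as reporting all pairs. The set distance of Liu et al. (2020a) is at least the Hausdorff distance in the same norm, so the lower bound applies to it as well.*

### 3.3. The Cost of Using Only Local Variables

Call an estimator *local* if it uses only the variables in, or adjacent to, the chain components of $X$ and $Y$. These are the variables in the local graphs of Liu et al. (2020a).

**Corollary 8** *If $X$ and $Y$ share a chain component, then $\widehat\Theta_{ML}$ is local. If $X-Y$, it uses only $X$ and the vertices adjacent to $X$. For every graph and all large $N$, some local estimator has risk $\lesssim\sqrt{\bar\kappa/\kappa}\,R_N^*$. There are graphs with bounded $\kappa$ and arbitrarily large $m$ on which every local estimator loses a factor of this order.*

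## 4. Examples

We illustrate the results with five families of essential graphs, each indexed by $k\ge2$. Table 1 follows from Proposition 4 and Theorem 5.

| Graph | $\omega$ | $b$ | Optimal | Least squares |
|---|---|---|---|---|
| (a) Complete graph on $X,Y,W_1,\dots,W_k$ | $k+1$ | $k$ | $k$ | $k$ |
| (b) $X-Y$, and $X-W_i-Y$ for all $i$ | $2$ | $k$ | $\log k$ | $\log k$ |
| (c) A path $Y-W_1-\cdots-W_k$, with $X$ joined to every vertex | $2$ | $2$ | $1$ | $\log k$ |
| (d) $X-W_i\to Y$ for all $i$ | $1$ | $k$ | $\log k$ | $\log k$ |
| (e) $X-W_i$ for all $i$, where the $W_i$ are the leaves of a complete binary tree directed toward its root $Y$ | $1$ | $2$ | $1$ | $\log k$ |

Table 1: The order of $N$ times the squared risk, for large $N$.

**Example 1** *In graph (a), a small constant error requires on the order of $k$ observations, whatever the method. Graphs (b) and (c) have the same neighbors of $X$, the same number of edges and the same clique number. Both have at least $k$ distinct total effects for generic parameters. Nevertheless the required sample size grows with $k$ in (b), while the large-sample cost stays bounded in (c).*

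**Example 2** *Consider graph (e) with $k=2^h$ and $h\ge3$. A local estimator sees $X$, the $W_i$, their children, the two parents of $Y$, and $Y$. Form an essential graph on these variables by pointing each child of the $W_i$ directly to the parent of $Y$ above it. This graph has $b\ge k/4$.*

*Every distribution in its model is a marginal of a distribution for (e). To see this, put each new coefficient on the first edge of the corresponding tree path, give the later edges of that path coefficient one, and divide the error variance of each parent of $Y$ among that parent and the omitted vertices below it. The effect sets and the scales agree. By Theorem 5, every local estimator for (e) has risk $\gtrsim\min\{1,\sqrt{(\log k)/N}\}$, although $R_N^*\asymp N^{-1/2}$ for large $N$.*

## 5. Conclusions and Discussions

The large-sample difficulty of estimating all pairs of total and direct effects is determined by a clique size and a branching number. In the case $X-Y$, for which Liu et al. (2020a) derived their local validity criterion, local data attain the optimal rate once the local conditional independences are imposed. When $Y$ lies in a later chain component, distant mediators can improve the rate.

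Our bound for maximum likelihood requires $N\ge N_0(|V|)$, and we have not made $N_0$ explicit. At smaller sample sizes satisfying the condition of Proposition 4, our bounds differ by the replacement of $b$ with $m$. The distributions in the lower bound are close to unfaithful ones, so we make no claim about the rate under strong faithfulness. Hidden variables and non-Gaussian models are also outside our analysis.

## Appendix A. Preliminary Results

We use the following standard facts (Meek, 1995; Andersson et al., 1997; Blair and Peyton, 1993).

- An essential graph has no partially directed cycle. Its chain components are chordal, and all vertices of a component have the same parents. Its members are obtained by orienting the components independently, without cycles or v-structures.
- Any ordered clique of a component can be placed first in such an orientation. The possible parent sets of $v$ are exactly the sets $pa(v)\cup S$, where $S$ is a clique in $ne(v)$.
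- A connected DAG without v-structures has a unique source.
- A chordal graph with $k\ge1$ vertices and clique number $w$ has at most $k$ maximal cliques. It has an independent set of size at least $k/w$, and its minimal separators are cliques.

Let $\mathcal H$ be the linear span of the variables, with covariance as inner product. For a member $D$, the standardized structural errors $\varepsilon_v$ form an orthonormal basis of $\mathcal H$. Let $\xi_v$ be the residual of $v$ after projection on the span of $P$ and $X$, and put $\mathcal H_S=\operatorname{span}\{\xi_v:v\in S\}$.

Choose $D$ with $pa_D(X)=P$, and let $C$ be a connected component of $G^*[ne(X)]$. Every vertex of $C$ is a child of $X$. Since $\tau$ contains no v-structure, its parents lie in $P\cup\{X\}\cup C$. Therefore
$$\mathcal H_C=\operatorname{span}\{\varepsilon_v:v\in C\},\tag{1}$$
and these spaces are mutually orthogonal.

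If $C$ is disjoint from $U$, it contains neither $Y$ nor an ancestor of $Y$, so $Y\perp\mathcal H_C$. Thus $\beta_{P\cup S}=\beta_P$ for $S\subseteq C$. For total effects we need only consider cliques $S\subseteq U\setminus\{Y\}$. For direct effects, the varying part of the adjustment set is a clique in $U'$.

**Lemma 9** *Consider a linear Gaussian model with independent nondegenerate errors on a DAG $D'$. Suppose that each edge $v\to w$ of $D'$ appears in $G^*$ as $v\to w$ or $v-w$. Suppose also that, for every $w$, any two $D'$-parents of $w$ in the chain component of $w$ are adjacent in $G^*$. Then the covariance matrix belongs to $\mathcal M$.*

**Proof** Order the chain components topologically. The law of a component given the earlier ones depends only on its parents in $G^*$. Its conditional precision matrix is supported on the moral graph of the restriction of $D'$ to the component. By assumption this is a subgraph of the component. The conditional law therefore factorizes along any acyclic orientation of the component without v-structures. ∎

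Let $C$ be a connected component of $G^*[U]$. A *thread* is a maximal path of one or more bridges of $C$ whose interior vertices have degree two in $C$. A *piece* is a thread or a maximal clique of size other than two.

**Lemma 10** *Every clique of $C$ lies in a piece, and $C$ has at most $J=1+10b^2$ pieces.*

**Proof** In a chordal graph, an edge in no triangle is a bridge. This gives the first statement. The second is immediate if $|C|\le3$, so let $|C|\ge4$. We use a weak form of the known relation between degrees and spanning trees with many leaves (see Kleitman and West, 1991).

Take a spanning tree of $C$ with the most leaves. It has at most $b$ leaves. It therefore has at most $2b$ vertices of tree degree other than two, joined by at most $2b$ segments.

Suppose that $v$ has tree degree two and lies on a non-tree edge $vw$. Let $v,x,y$ be the first three vertices of the tree path to $w$, where possibly $y=w$. If $x$ and $y$ both had tree degree two, replacing $xy$ by $vw$ would increase the number of leaves. Hence $v$ is within two steps of an end of its segment. It follows that at most $2b+8b$ vertices have degree other than two in $C$.

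Every degree in $C$ is at most $b$. Since neighborhoods are chordal, each vertex lies in at most $b$ maximal cliques. Each maximal clique of size at least three contains a vertex of degree at least three.

Each thread ends at a vertex of degree other than two. Otherwise the next edge would also be a bridge, and the thread could be extended. The end edge of a thread is a maximal clique that determines the thread. Thus there are at most $10b\cdot b$ pieces. ∎

**Lemma 11** *Let each of finitely many variables $F_j$ be the supremum of the absolute value of a centered Gaussian process. Suppose that $\mathbb EF_j\le\mu$, and that the variances of the $j$th process are at most $\sigma_j^2\le\sigma^2$. If $\sum_j\sigma_j^2\le L\sigma^2$, then*
$$\mathbb E\max_jF_j\lesssim\mu+\sigma\sqrt{\log(2+L)}.$$

**Proof** Gaussian concentration (Boucheron et al., 2013, Theorem 5.8) gives
$$\Pr(F_j>\mu+\sigma x)\le\exp\{-x^2\sigma^2/(2\sigma_j^2)\}.$$
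For $x^2\ge2$ this is at most $(\sigma_j^2/\sigma^2)e^{-x^2/2}$. Sum over $j$ and integrate. ∎

## Appendix B. Detailed Proofs

### B.1. The Lower Bound

We use the standard method of testing one distribution against a mixture (Tsybakov, 2009). Random rank-one alternatives, as in Case 1 below, are familiar from covariance testing (Cai and Ma, 2013).

**Lemma 12** *For every $N$, there are a number $t$ with $\min\{1,\sqrt{\kappa/N}\}\lesssim t\le1/2$, a coordinate (total or direct), a matrix $\Sigma_0\in\mathcal M$, and finitely many alternatives in $\mathcal M$ such that:*

1. *$\Theta(\Sigma_0)=\{(0,0)\}$;*
2. *under each alternative, some pair has absolute value at least $t/8$ in the chosen coordinate;*
3. *the scale $a_T$ or $a_D$ of that coordinate is less than $3$ under all these distributions;*
4. *the law of the sample under $\Sigma_0$ is within total variation distance $1/4$ of its average law under the alternatives.*

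**Proof** We give four constructions. In each, $X$ is standard normal, unmentioned variables are independent standard normals, and $\Sigma_0$ is obtained by setting $t=0$.

To *copy* a standard normal vertex $Q$ along a tree rooted at $Q$ means to set each other vertex of the tree equal to its predecessor plus an independent $\mathcal N(0,1/|V|)$ error. The resulting variances and covariances lie in $[1,2]$. The response will always be $Q$ or a copy of $Q$.

Lemma 9 shows that all the distributions below belong to $\mathcal M$. When $t=0$, the variables split into two independent groups, one containing $X$ and the other containing $Y$. This proves property 1. For property 4, it suffices to bound the $\chi^2$ divergence of the mixture from the null by $1/4$.

*Case 1: a clique.* Suppose that $d=\lfloor(\omega-1)/2\rfloor\ge1$, and take a clique $K$ of size $\omega$ in $U$ or in $U'$.

If $K\subseteq U$, take a possibly directed path from $K$ to $Y$ that avoids $X$. Let $Q$ be its last vertex in $K$, copy $Q$ along the rest of the path, and use the total effect. Otherwise put $Q=Y$ and use the direct effect.

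Let $Q$ be independent of $X$. On $2d$ vertices of $K\setminus\{Q\}$, set
$$W_i=X/\sqrt d+e_i,\qquad W_i'=Q/\sqrt d+e_i',\qquad i=1,\dots,d.$$
The vectors $e$ and $e'$ are standard normal and jointly independent of $(X,Q)$. Their cross-covariance is $t\,uv^\top$, and the alternatives are indexed by $u,v\in\{\pm d^{-1/2}\}^d$.

Let $S$ consist of the $W_i$ for which $u_i$ has the majority sign and the $W'_i$ for which $v_i$ has the majority sign, breaking ties arbitrarily. Let $\alpha,\alpha'\ge1/2$ be the two fractions selected. The two sums, each divided by the square root of its number of terms, are
$$\sqrt\alpha\,X+\bar e\quad\text{and}\quad\sqrt{\alpha'}\,Q+\bar e'.$$
Here $\bar e$ and $\bar e'$ are standard normals with correlation $\rho=\pm t\sqrt{\alpha\alpha'}$. Contrasts within either selected group are independent of $(X,Y,\bar e,\bar e')$. Regressing $Y$ on $X$ and the two sums gives
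$$|\beta_S|=\frac{|\rho|\sqrt{\alpha\alpha'}}{1-\rho^2+\alpha'}\ge\frac t8.$$
Adding the fixed parents to $S$ does not change this coefficient, since they are independent of everything else. This proves property 2.

The conditional precision of $X$ given all other variables is at most $1+(1-t^2)^{-1}\le7/3$. The squared scale is therefore at most $14/3$, which proves property 3.

For Gaussian covariances $I+\Delta_1$ and $I+\Delta_2$ with $\|\Delta_i\|\le1/2$, the product of the likelihood ratios against $\mathcal N(0,I)$ has null expectation $\det(I-\Delta_1\Delta_2)^{-1/2}$. Let $h$ and $h'$ be independent averages of $d$ random signs. Then
$$1+\chi^2=\mathbb E(1-t^2hh')^{-N}\le\mathbb Ee^{Nt^2(h^2+h'^2)}\le(1-2Nt^2/d)^{-1}.$$
The last step uses the sub-Gaussian bound $\mathbb Ee^{\lambda h^2}\le(1-2\lambda/d)^{-1/2}$. The choice $t^2=\min\{1/4,d/(16N)\}$ gives $\chi^2\le1/7$.

*Case 2: many leaves.* Take a tree in $G^*[U]$ with $b_1\ge3$ leaves, and a possibly directed path from it to $Y$ avoiding $X$. Let $Q$ be the last tree vertex on this path. Remove the leaves other than $Q$. Let $Q$ be independent of $X$, and copy it along the remaining tree and the rest of the path.

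Among the removed leaves choose $k\ge(b_1-1)/\omega$ pairwise nonadjacent vertices $W_1,\dots,W_k$. Let $Q_i$ be the tree neighbor of $W_i$, which is adjacent to $X$. Under the null, set $W_j=X+e_j$ with independent standard normal errors. Alternative $i$ changes one equation to
$$W_i=X+t\,Q_i/\|Q_i\|+\sqrt{1-t^2}\,e_i .$$
Then $|\beta_{P\cup\{W_i\}}|=t\operatorname{Cov}(Y,Q_i)/\|Q_i\|\ge t/\sqrt2$.

An adjustment set of the total effect contains at most one $W_j$. The variance of $X$ given that vertex, $Q$ and all copies is at least $(1-t^2)/(2-t^2)\ge3/7$. This proves properties 2 and 3.

The same construction applies to the direct effect, with $Q_i=Q=Y$ and $k\ge b_3/\omega$ pairwise nonadjacent vertices of $U'$.

*Case 3: many disjoint paths.* Take $b_2$ paths as in Definition 3, ending in $pa(Q)$. Shorten each so that only its first vertex lies in $ne(X)$. That vertex still belongs to $U$. If $k=\lfloor b_2/(2\omega)\rfloor\ge1$, retain $2k$ paths whose first vertices $W_j$ are pairwise nonadjacent.

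Set $W_j=X+e_j$, and propagate $W_j$ along its path with the same small errors as in copying. Let $M_j$ be the last vertex of that path. The standardized differences $\bar M_i$ of $M_{2i-1}$ and $M_{2i}$ are independent, because $X$ cancels.

Under alternative $i$, set $Q=t\bar M_i+\sqrt{1-t^2}\,e$. Copy $Q$ along a possibly directed path to $Y$. This path is disjoint from the others because $G^*$ has no partially directed cycle. Then
$$|\beta_{P\cup\{W_{2i}\}}|=t/\|M_{2i-1}-M_{2i}\|\ge t/2,\qquad a_T^2\le4.$$

*Case 4: one path.* Let $Q$ follow $X$ on a possibly directed path to $Y$. Set $Q=tX+\sqrt{1-t^2}\,e$ and copy $Q$ along the path. There is $k=1$ alternative, with $\beta_P=t$ and $a_T^2\le8/3$.

In Cases 2–4, the likelihood ratio of alternative $i$ for one observation compares two standard normals with correlation $t$ to two independent ones. Its second moment is $(1-t^2)^{-1}$. Given $Q$ and its copies, the ratios of distinct alternatives are independent under the null and have mean one. Hence
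$$\chi^2=\{(1-t^2)^{-N}-1\}/k\le(e^{2Nt^2}-1)/k .$$
This is at most $1/4$ for $t^2=\min\{1/4,\log(1+k/4)/(2N)\}$.

Finally, choose the available construction with the largest $t$. Cases 1 and 4 supply a term of order $1+\omega$. If $b\le4\omega$, this already has the order of $\kappa$. Otherwise Case 2 or 3 applies with $k\gtrsim b/\omega$, and $\log(1+b)\lesssim\omega+\log(1+k/4)$. ∎

**Proof of Theorem 5, part 1** Use Lemma 12. Reject the null when $\widehat\Theta$ contains a point whose chosen coordinate has absolute value at least $t/16$. Either kind of testing error entails a loss of at least $t/48$. The null error probability and the average alternative error probability sum to at least $3/4$. Hence $R_N(\widehat\Theta)\ge t/128$. ∎

**Proof of Corollary 6** Perturb the finitely many distributions of Lemma 12 to faithful ones. By continuity we can keep the total variation distance below $0.28$, the scales below $3$, and the effects in property 2 above $t/9$ in absolute value. We can also keep the null effects below $t/100$ in absolute value, and the null effect set within $\delta$ of the origin.

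Under each alternative, the region contains a point whose chosen coordinate exceeds $t/9$ in absolute value with probability at least $0.9$. Under the null this event has probability at least $0.62$. The region also contains a true null pair with probability at least $0.9$. Both events occur with probability at least $0.52$, and then the diameter is at least $t/30$. ∎

### B.2. The Upper Bound

We first reduce the problem to a Gaussian process, uniformly in $\Sigma$. We then bound its supremum using the graph.

**Proof of Theorem 5, part 2**

*Step 1: linearization.* Write the empirical second moments as $\langle f,(I+Z)g\rangle$ for $f,g\in\mathcal H$. In any orthonormal basis, $N(I+Z)$ is a standard Wishart matrix, so its law does not depend on $\Sigma$. In this step, the constants in $O(\cdot)$ depend only on $|V|$, and the expansions hold when $\|Z\|$ is below a constant depending only on $|V|$.

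Fix a member $D$, and let $\Pi_v$ project on the span of $pa_D(v)$. The fitted standardized error of $v$ is $(\varepsilon_v-h_v)/s_v$, where the normal equations give
$$h_v=\Pi_vZ\varepsilon_v+O(\|Z\|^2),\qquad s_v^2=1+\langle\varepsilon_v,Z\varepsilon_v\rangle+O(\|Z\|^2).$$
Put
$$\gamma_v(Z)=\Pi_vZ\varepsilon_v+\tfrac12\langle\varepsilon_v,Z\varepsilon_v\rangle\varepsilon_v.$$
Write the fitted covariance as $\langle f,(I+\Delta)g\rangle$. The fitted errors are orthonormal for it. Hence $\Delta=\mathcal PZ+O(\|Z\|^2)$, where
$$\langle f,(\mathcal PZ)g\rangle=\sum_{v\in V}\big\{\langle f,\varepsilon_v\rangle\langle g,\gamma_v(Z)\rangle+\langle g,\varepsilon_v\rangle\langle f,\gamma_v(Z)\rangle\big\}.\tag{2}$$

Let $\mathcal F_v$ be the span of $v$ and $pa_D(v)$. The spaces $\{\varepsilon_v\otimes f+f\otimes\varepsilon_v:f\in\mathcal F_v\}$ are mutually orthogonal in the Frobenius inner product, because $\varepsilon_w\perp\mathcal F_v$ when $w$ follows $v$ in a topological order. By (2), $\mathcal PZ$ lies in their sum and satisfies $\langle\varepsilon_v,(\mathcal PZ)f\rangle=\langle\varepsilon_v,Zf\rangle$ for $f\in\mathcal F_v$. So $\mathcal P$ is the orthogonal projection on that sum. It does not depend on $D$, since it is the derivative of the maximum likelihood estimator.

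For an adjustment set $A$, let $u_A$ be the residual of $X$ on $A$, divided by its variance. Let $e_A$ be the residual of $Y$ on $X$ and $A$. The normal equations for $\widehat\Sigma$ give
$$\widehat\beta_A-\beta_A=\langle u_A,(\mathcal PZ)e_A\rangle+O(\|u_A\|\|e_A\|\|Z\|^2).$$
Here $\|e_A\|\le\|Y\|$, and $\|u_A\|\|Y\|$ is at most the scale of the corresponding coordinate. The loss is at most the largest scaled error over adjustment sets. The largest scaled linear term is a $1$-Lipschitz function of $Z$ in Frobenius norm.

We have $\mathbb E\|Z\|^2=O(1/N)$, and the loss is bounded. Thus the remainders, and the event on which the expansions fail, contribute $O(1/N)$.

Moreover $\sqrt NZ$ converges in distribution to a symmetric Gaussian matrix $Z_\infty$ that is isotropic in the Frobenius inner product, with variance two in each unit direction. Its second moments are bounded, so it also converges in the first Wasserstein distance. Expectations of $1$-Lipschitz functions therefore converge uniformly. It suffices to bound the expected largest scaled linear term at $Z_\infty$ by a universal multiple of $\sqrt\kappa$.

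Write $B(f,g)=\langle f,(\mathcal PZ_\infty)g\rangle$ and $\gamma_v=\gamma_v(Z_\infty)$. By the orthogonality above, the $\gamma_v$ are independent centered Gaussian vectors. Each lies in $\mathcal F_v$ and has covariance at most the projection on $\mathcal F_v$. Also
$$\operatorname{Var}B(f,g)\le2\|f\|^2\|g\|^2.\tag{3}$$

The direct effect has at most $(1+b)2^\omega$ adjustment sets. Its bound follows from (3) and Lemma 11. The single total effect $\beta_P$ is covered by (3).

*Step 2: splitting the other total effects.* Rescale so that $\|Y\|=1$. Let $y_S$ be the projection of $\xi_Y$ on $\mathcal H_S$. If $S$ is a nonempty clique in a component $C$ of $G^*[U]$ and $Y\notin S$, then
$$u_{P\cup S}\in\mathbb R\varepsilon_X\oplus\mathcal H_S,\qquad e_{P\cup S}=(y_C-y_S)+(\xi_Y-y_C).$$
It remains to prove
$$\mathbb E\sup|B(u,y_C-y_S)|\lesssim\sqrt\kappa,\qquad\mathbb E\sup|B(u,\xi_Y-y_C)|\lesssim\sqrt\kappa.\tag{4}$$
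Both suprema run over components $C$, cliques $S\subseteq C$, and unit vectors $u=\alpha\varepsilon_X+z$ with $z\in\mathcal H_S$. By (1), $\sum_C\|y_C\|^2\le1$.

*Step 3: the first bound in (4).* For a single clique $S$, inequality (3) bounds the expected supremum over $u$ by $\sqrt{2(\omega+1)}$. We show that the expected supremum over all nonempty cliques of a thread $W_0,\dots,W_r$ is at most $16$.

Let $\eta_l=\pm\xi_{W_l}/\|\xi_{W_l}\|$, with signs chosen to make consecutive correlations nonnegative. Put $\rho_{j,l}=\langle\eta_j,\eta_l\rangle$. Choose a member in which $X,W_0$ come first in $\tau$. Then $W_0$ is the unique source of $C$, so all bridges point away from it. In particular, $W_l$ has parents $P\cup\{X,W_{l-1}\}$ for $l\ge1$. Thus $(\eta_l)$ is a Markov chain, and $\rho_{j,l}\in[0,1]$ is nonincreasing in $l\ge j$.

Let $C_j^+$ be the set of vertices beyond $W_j$. It consists of $W_{j+1},\dots,W_r$ and the vertices outside the thread on the side of $W_r$. Let $\mathcal R_j$ be the span of their structural errors. It is the orthogonal complement of $\mathcal H_{C\setminus C_j^+}$ in $\mathcal H_C$. Define $\mathcal L_i$ symmetrically, using the vertices before $W_i$ and a member in which $X,W_r$ come first.

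A nonempty clique of the thread is $S=\{W_i,W_j\}$ with $j\in\{i,i+1\}$. The space $\mathcal L_i$ is contained in $\mathcal H_{C\setminus C_j^+}$ and is orthogonal to $\mathcal H_S$. Counting dimensions gives the orthogonal decomposition
$$\mathcal H_C=\mathcal L_i\oplus\mathcal H_S\oplus\mathcal R_j.$$
Hence $y_C-y_S=y_i^-+y_j^+$, where the two terms are the projections of $y_C$ on $\mathcal L_i$ and $\mathcal R_j$.

Apply (2) in the member that starts with $X,W_0$. If $\langle u,\varepsilon_v\rangle\ne0$, then $v\in\{X\}\cup(C\setminus C_j^+)$, and so $\mathcal F_v\perp\mathcal R_j$. Therefore
$$B(u,y_j^+)=\sum_{v\in C_j^+}\langle y_C,\varepsilon_v\rangle\langle u,\gamma_v\rangle.\tag{5}$$
For $v=W_l$ with $l>j$, the Markov property gives
$$\langle z,\gamma_v\rangle=\langle z,\eta_j\rangle\,\rho_{j,l-1}\langle\eta_{l-1},\gamma_v\rangle.$$
For $v\in C_r^+$ the same identity holds with $l=r+1$, because $\mathcal F_v$ lies in the span of $P$, $X$, $\eta_r$ and $\mathcal R_r$. Grouping these last vertices into one term, we obtain
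$$B(z,y_j^+)=\langle z,\eta_j\rangle\sum_{l=j+1}^{r+1}\rho_{j,l-1}\,g_l .$$
The $g_l$ are independent centered Gaussians that do not depend on $S$ or $z$. Their variances sum to at most $\|y_C\|^2\le1$.

The weights are monotone and lie in $[0,1]$. Summation by parts bounds the absolute value by $2\max_l|g_1+\dots+g_l|$. By Doob's inequality, this has expectation at most $4$.

Equation (5) gives the same bound for $B(\varepsilon_X,y_j^+)$, with all weights equal to one. Since $B$ does not depend on the member, the symmetric argument applies to $y_i^-$. The four terms give the bound $16$.

Now apply Lemma 11, with one process for each thread and one for each clique in the other pieces. By Lemma 10, a component $C$ contributes at most $2^\omega J$ processes. By (3), each has variances at most $2\|y_C\|^2$. We may take $\sigma^2=2$, $L=2^\omega J$ and $\mu\lesssim\sqrt{1+\omega}$. This proves the first bound in (4).

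*Step 4: a trace bound.* Use any member $D$ with $pa_D(X)=P$. By (3),
$$\mathbb E\max_C|B(\varepsilon_X,\xi_Y-y_C)|\le\sqrt2+\Big(2\sum_C\|y_C\|^2\Big)^{1/2}\le2\sqrt2 .$$

Next let $z\in\mathcal H_C$. For $v\in C$ we have $\mathcal F_v\perp\xi_Y-y_C$, and for $v\in U\setminus C$ we have $\mathcal F_v\perp z$. Thus (2) gives
$$B(z,\xi_Y-y_C)=\langle z,\Gamma\rangle,\qquad\Gamma=\sum_{v\notin U}\langle\xi_Y,\varepsilon_v\rangle\,\Pi_{\mathcal H_U}\gamma_v ,$$
where $\Pi_{\mathcal H_U}$ is the projection on $\mathcal H_U$. The vector $\Gamma$ does not depend on $C$. We claim that its covariance $\Lambda$ satisfies
$$\Lambda\preceq I,\qquad\operatorname{tr}\Lambda\le\max\{\omega,b\}.\tag{6}$$

The first inequality follows from $\sum_v\langle\xi_Y,\varepsilon_v\rangle^2\le1$. For the second, it suffices to show that $\dim\Pi_{\mathcal H_U}\mathcal F_v\le\max\{\omega,b\}$ for each nonzero term of $\Gamma$.

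For such a term, $v$ is a descendant of $U$. Hence $\langle\xi_Y,\varepsilon_v\rangle=\langle Y,\varepsilon_v\rangle$, and $v$ is $Y$ or an ancestor of $Y$. The dimension in question is the rank of the matrix with entries $\langle\varepsilon_W,w\rangle$, for $W\in U$ and $w\in pa_D(v)$.

These entries are sums over directed paths in $D$, and all such paths avoid $X$. If a set meets all the paths, splitting each path at its first vertex in that set factors the matrix. The rank is then at most the size of the set. This is the elementary direction of trek separation (Sullivant et al., 2010). There are two cases.

- If $v\notin\tau$, each path meets $pa(v)$. Menger's theorem gives a set of size at most $b_2$ that meets all the paths.
- If $v\in\tau$, then $v\notin ne(X)\cup\{X\}$. Consider the connected component of $\tau\setminus(ne(X)\cup\{X\})$ that contains $v$. Its neighbors in $\tau$ form a minimal separator and hence a clique $K$. A directed path from $U$ cannot return to $ne(X)$ after leaving it. Each path therefore meets $K\cap U$, which has at most $\omega$ vertices.

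This proves (6).

*Step 5: the second bound in (4).* It remains to bound $\mathbb E\max_S\|\Pi_{\mathcal H_S}\Gamma\|$. Let $\lambda_C$ be the trace of $\Lambda$ on $\mathcal H_C$, so that $\sum_C\lambda_C\le\max\{\omega,b\}$.

For a piece that is a maximal clique $K$, use the process $\langle z,\Gamma\rangle$ over unit vectors $z\in\mathcal H_K$. Its expected supremum is at most $\sqrt\omega$, and its variances are at most $\min\{1,\lambda_C\}$.

For a thread, keep the notation of Step 3, and let $\zeta_l$ be the standardized residual of $\eta_l$ on $\eta_{l-1}$. For each clique $S$ of the thread,
$$\|\Pi_{\mathcal H_S}\Gamma\|\le\max_l|\langle\eta_l,\Gamma\rangle|+\max_l|\langle\zeta_l,\Gamma\rangle|.$$
The $\zeta_l$ are orthonormal. Treat each $\langle\zeta_l,\Gamma\rangle$ as a separate process. Their variances sum to at most $\lambda_C$.

Divide the $\eta_l$ into consecutive blocks, where a block starting at $s$ continues as long as $\rho_{s,l}\ge1/2$. Treat each block as one process.

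For a standard Gaussian vector $g$, the sequence $\langle\eta_l,g\rangle/\rho_{s,l}$ is a martingale on the block, with variance at most $4$. Doob's inequality gives $\mathbb E\max_l|\langle\eta_l,g\rangle|\le4$ on the block. Since $\Lambda\preceq I$, we can write $g$ as $\Gamma$ plus an independent centered Gaussian vector. Jensen's inequality then gives the same bound for $\Gamma$.

The largest variance in a block is at most the trace of $\Lambda$ on its span. This trace is
$$\langle\eta_s,\Lambda\eta_s\rangle+\sum_{l>s,\ l\text{ in the block}}\langle\zeta_l,\Lambda\zeta_l\rangle .$$
The first vectors of the $p$th and $q$th blocks have correlation at most $2^{-|p-q|}$. Their Gram matrix therefore has norm at most $3$. Summing the displayed traces over the blocks gives at most $3\lambda_C+\lambda_C$.

Each piece of $C$ thus contributes at most $5\lambda_C$ to the sum of variances. Apply Lemma 11 with $\sigma=1$, $\mu=\max\{4,\sqrt\omega\}$ and $L=5J\max\{\omega,b\}$. This proves the second bound in (4), and hence the theorem. ∎

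### B.3. Least Squares and Local Estimation

**Proof of Proposition 4** The upper bound is trivial if $N\le4\omega$. Otherwise each adjustment set $A$ used by Algorithm 1 has at most $N/2$ vertices. Its least squares error has the law of
$$\sqrt{\frac{\operatorname{Var}(Y\mid X,A)}{\operatorname{Var}(X\mid A)}}\;\frac{g}{\sqrt{\chi^2_{N-|A|}}},$$
where $g$ is standard normal and independent of the denominator. Since $\Pr(\chi^2_\nu\le\nu/2)\le e^{-\nu/16}$, the scaled error exceeds $x\in(0,1]$ with probability at most $3e^{-Nx^2/32}$. There are at most $2(1+m)2^\omega$ regressions. A union bound and integration give the upper bound.

For the converse, suppose that $|U|\ge2$. Choose $k\ge(|U|-1)/\omega$ pairwise nonadjacent vertices $W_i$ in $U\setminus\{Y\}$. Set $W_i=X+e_i$, and let $X$, the $e_i$ and all other variables be independent standard normals. Then $\Theta=\{(0,0)\}$ and $a_T=\sqrt2$.

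The least squares estimate of $\beta_{P\cup\{W_i\}}$ has influence function $(X-e_i)Y$. After multiplication by $\sqrt N$, these estimates converge jointly to $g_0-g_i$, where $g_0,\dots,g_k$ are independent standard normals. By Fatou's lemma,
$$\liminf_{N\to\infty}\sqrt N\,R_N(\widehat\Theta_{LS})\ge2^{-1/2}\,\mathbb E\max_i|g_0-g_i|\gtrsim\sqrt{\log(1+k)}.$$
Combine this with part 1 of Theorem 5 and $m\le|U|+b$. If $|U|\le1$, that theorem alone suffices. ∎

**Proof of Corollary 8** If $Y\in\tau$, every effect is a function of the conditional law of $\tau$ given $P$. Its fitted version uses only the variables in $\tau\cup P$.

If $X-Y$, then $U'\subseteq U$, and every effect is a function of the conditional law of $\{X\}\cup U$ given $P$. In a member with $pa_D(X)=P$, this law is fitted using only these variables.

The general upper bound follows from Proposition 4 and Theorem 5, since Algorithm 1 is local. Example 2 proves the last statement. ∎
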